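\documentclass[10pt,twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmrk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hth}{\widehat{\theta}_\lambda}

\begin{document}

\title{\bf A short proof of the PAC-Bayes oracle inequality for deep neural networks on Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
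\maketitle

\noindent\textbf{Abstract}:
Alquier and Kengne~\cite{AK} derived minimax rates for deep neural networks on dependent data from an oracle inequality for a Gibbs estimator. Their proof rests on Paulin's Bernstein inequality for Markov chains, and hence on spectral perturbation theory. We give a short proof of the oracle inequality from the definition of the pseudo-spectral gap. Completing a square shows that a tilted transition operator is a contraction, and one application of this fact controls the posterior. No concentration inequality is quoted and no Kullback--Leibler divergence appears. The printed statement in~\cite{AK} omits two conditions that its proof uses, and we show by counterexamples that it is false without either of them. With these conditions restored, we obtain the same bound for the same estimator, and we allow a wider range of temperatures.

\medskip

{\em Keywords:} Deep neural networks, Gibbs posterior, oracle inequality, Markov chains, pseudo-spectral gap.

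\section{Introduction}

Sparse deep neural networks (DNN) estimate compositions of smooth functions at the minimax rate, up to logarithmic factors. This was shown in~\cite{SH} for least squares with independent observations. The PAC-Bayes method~\cite{Catoni} gives similar guarantees for a network drawn from a Gibbs posterior, see~\cite{ST}. Alquier and Kengne~\cite{AK} extended them to general losses and to stationary Markov chains with a pseudo-spectral gap $\gamma>0$. Their main result, Theorem~4.1 in~\cite{AK}, is an oracle inequality in which $n\gamma$ plays the role of the sample size. Their convergence rates follow from it by inserting known approximation results.

\medskip

The proof in~\cite{AK} combines two PAC-Bayes deviation bounds, the variational formula for the Kullback--Leibler divergence and a divergence estimate from~\cite{ST}. Its deepest ingredient is the Bernstein inequality of Paulin~\cite{Paulin}, on which the later bounds of~\cite{KA} also rely. That inequality is proved with the perturbation expansions of Lezaud~\cite{Lezaud}; see also~\cite{JSF}. Several more direct approaches to concentration are now known. The elementary argument of~\cite{HL} gives $\|f\|_2\|f\|_\infty$ in place of the variance of the observable $f$, which is too weak for the fast rate needed here. Zhu~\cite{Zhu} recovers the variance, under an iterated Poincar\'e inequality, by perturbed resolvent estimates and a continuation argument. Kachaiev~\cite{Kachaiev} has a short operator proof of Hoeffding's inequality under an absolute spectral gap, and a Bennett-type bound for reversible chains is given in~\cite[Lemma~F.2]{Micaletto}.

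\medskip

Here we prove the oracle inequality without any such input. More precisely, we make two simplifications. First, there is no need to estimate a perturbed eigenvalue or a resolvent. It is enough to know that $\E\exp(\sum_i v(Z_i))\le1$ when $v$ is small and has a negative mean that dominates its variance. This follows from the definition of $\gamma$ by completing a square and using $1-x\le e^{-x}$ (Lemma~\ref{lem:chain}). Second, we compare each network directly with the oracle network. One exponential moment then replaces the two deviation bounds, and the normalizing constant of the posterior has a deterministic lower bound (Lemma~\ref{lem:gibbs}). What remains is the prior mass of a small cube.

\medskip

Several of the ideas are borrowed. Tilted operators go back at least to~\cite{Lezaud}, and the splitting of time into residue classes is from~\cite{Paulin}. In continuous time, exponential moments are classically reduced to a quadratic form~\cite{Wu}, which is then bounded by a Poincar\'e inequality~\cite{GGW,BRB}; our estimate~\eqref{eq:square} is of this kind. For independent data, Lemma~\ref{lem:chain} is a version of the known passage from the Bernstein condition to the central condition~\cite{vE}. Treating the numerator and the denominator of a posterior separately is the method of~\cite{Schwartz,GGV}, applied to Gibbs posteriors in~\cite{SM}. The estimates on networks and on the prior are standard~\cite{SH,ST,AK}. Our contribution is the short discrete-time argument under a pseudo-spectral gap, and the resulting proof of the theorem.

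\medskip

One qualification is necessary. Read literally, Theorem~4.1 in~\cite{AK} is false. Its proof uses the Lipschitz property of the loss between two networks, whereas the printed assumption only compares a network with the target. The proof also uses Paulin's inequality in a form that requires a normalization of the excess loss. We state both conditions explicitly and show in Proposition~\ref{prop:counter} that neither can be dropped. Our theorem covers every case in which the argument of~\cite{AK} applies (Remark~\ref{rem:compare}).

\medskip

Sections~\ref{sec:setting} and~\ref{sec:prior} introduce the model and the estimator. The oracle inequality and the resulting rates are stated in Section~\ref{sec:oracle}. Section~\ref{sec:examples} checks the assumptions for regression and classification, and Section~\ref{sec:proofs} contains the proofs.

\section{Setting and notations}\label{sec:setting}

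We write $\|\cdot\|$ for the maximum norm of a vector, and $\|h\|_\infty=\sup_{x\in\cX}\|h(x)\|$ for a function on the input space $\cX$.

\subsection{Observations and risks}

The sample $D_n=(Z_1,\dots,Z_n)$ consists of pairs $Z_i=(X_i,Y_i)$ in $\cZ=\cX\times\cY\subset\R^{d_x}\times\R^{d_y}$, with common law $\pi$. The mean, variance and $L^2$ norm of a real function $f$ under $\pi$ are denoted by $\pi(f)$, $\Var(f)$ and $\|f\|_2$. Given a measurable loss $\ell:\R^{d_y}\times\cY\to[0,\infty)$, the risk and the empirical risk of a predictor $h$ are
\[
R(h)=\E\,\ell(h(X_1),Y_1),\qquad \widehat R_n(h)=\frac1n\sum_{i=1}^n\ell(h(X_i),Y_i).
\]
The target $h^*$ is a minimizer of $R$. The risks of $h^*$ and of the networks below are assumed finite.

\subsection{Deep networks}

Fix an activation $\sigma:\R\to\R$, a depth $L\ge1$, a width $N\ge\max(d_x,d_y)$, and bounds $B>0$ and $F\in(0,\infty]$. Set
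\[
p=n_{L,N}=N(N+1)(L+1),\qquad \Theta=[-B,B]^p .
\]
A parameter $\theta\in\Theta$ consists of $L+1$ blocks of $N(N+1)$ coordinates. Block $j$ holds the coefficients of an affine map $A_j(x)=W_jx+b_j$. The layer sizes are $(d_x,N,\dots,N,d_y)$, and spare coordinates are ignored. The network is
\[
h_\theta=\tau_F\circ A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1,
\]
where $\sigma$ acts coordinatewise and $\tau_F$ clips each coordinate to $[-F,F]$. Clipping enforces the constraint $\|h_\theta\|_\infty\le F$ of~\cite{AK} on the whole support of the prior, and does not change a network that already satisfies it. The choice $F=\infty$ gives unclipped networks. For $z=(x,y)$, put
\[
\ell_\theta(z)=\ell(h_\theta(x),y),\qquad g_\theta(z)=\ell_\theta(z)-\ell(h^*(x),y),\qquad \cE(\theta)=\pi(g_\theta)=R(h_\theta)-R(h^*),
\]
and write $\widehat R_n(\theta)$ for $\widehat R_n(h_\theta)$.

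\subsection{Markov chains and pseudo-spectral gap}

Let $(Z_i)$ be a stationary Markov chain with transition operator $P$ on $L^2(\pi)$. Its pseudo-spectral gap~\cite{Paulin} is
\[
\gamma=\max_{k\ge1}\frac1k\,\mathrm{gap}\big((P^*)^kP^k\big)\in[0,1].
\]
Here the gap of the nonnegative self-adjoint operator $(P^*)^kP^k$ is one minus its norm on centered functions. Thus, for an integer $k$ attaining the maximum,
\begin{equation}\label{eq:gap}
\|P^k\varphi\|_2^2\le\|\varphi\|_2^2-k\gamma\Var(\varphi)\qquad\text{for all }\varphi\in L^2(\pi).
\end{equation}
We use nothing else about $\gamma$. The chain, and so $\gamma$, may depend on $n$.

\section{Prior distribution and Gibbs estimator}\label{sec:prior}

For $\cI\subseteq\{1,\dots,p\}$, let $\cS_\cI$ be the set of $\theta\in\Theta$ that vanish outside $\cI$, and let $\Pi_\cI$ be the uniform law on $\cS_\cI$. Given $s\ge2$, the prior of~\cite{AK} is
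\begin{equation}\label{eq:prior}
\Pi=\frac1{C_s}\sum_{\cI\ne\emptyset}s^{-|\cI|}\binom p{|\cI|}^{-1}\Pi_\cI,\qquad C_s=\frac{1-s^{-p}}{s-1}\le1 .
\end{equation}
In this mixture the singletons $\cI$ have equal weights, whose sum is $1/(sC_s)\ge1/2$. For a temperature $\lambda>0$, the estimator $\hth$ is a draw from the Gibbs posterior
\[
\Pi_\lambda(d\theta\mid D_n)\propto\exp\big(-\lambda\widehat R_n(\theta)\big)\,\Pi(d\theta).
\]
Probabilities $\PP$ refer to the joint law of $(D_n,\hth)$.

\section{Oracle inequality and excess risk bounds}\label{sec:oracle}

\subsection{Oracle inequality}

We label the assumptions as in~\cite{AK}. Their assumption (\textbf{A5}), that $h^*$ is Lipschitz, is not needed.
\begin{itemize}
\item[(\textbf{A1}):] $(Z_i)$ is a stationary Markov chain with pseudo-spectral gap $\gamma>0$.
\item[(\textbf{A2}):] $\cK_\cX:=\sup_{x\in\cX}\|x\|$ is finite.
\item[(\textbf{A3}):] $|\ell_\theta(x,y)-\ell_{\theta'}(x,y)|\le C_\ell\|h_\theta(x)-h_{\theta'}(x)\|$ for all $\theta,\theta'\in\Theta$ and $(x,y)\in\cZ$.
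\item[(\textbf{A4}):] $\sigma$ is $C_\sigma$-Lipschitz.
\item[(\textbf{A6}):] Bernstein's condition holds with a constant $K>0$: $\pi(g_\theta^2)\le K\cE(\theta)$ for all $\theta\in\Theta$.
\end{itemize}
Since $\cE(\theta)^2\le\pi(g_\theta^2)$, the last assumption implies
\begin{equation}\label{eq:EK}
0\le\cE(\theta)\le K .
\end{equation}
Define the oscillation of the loss over the class by
\[
\Delta=\sup_{\theta,\theta'\in\Theta}\ \sup_{z\in\cZ}|\ell_\theta(z)-\ell_{\theta'}(z)| .
\]
It is finite by (\textbf{A2})--(\textbf{A4}), and at most $2C_\ell F$. Finally, let $\theta^*_\cI$ minimize the continuous function $\cE$ on the compact set $\cS_\cI$.

\begin{thm}\label{thm:main}
Assume (\textbf{A1})--(\textbf{A4}) and (\textbf{A6}), and set
\[
M=\max(n\gamma,B,p),\qquad c=1+|\sigma(0)|+C_\sigma+\cK_\cX,\qquad c_1=11+\log(2sc^4).
\]
Let $0<\lambda\le n\gamma/(9K+2\Delta)$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
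\begin{equation}\label{eq:main}
\cE(\hth)\le\min_{\cI\subseteq\{1,\dots,p\}}\Big(3\cE(\theta^*_\cI)+\frac2\lambda\Big[c_1|\cI|L\log M+5\log\frac1\delta\Big]+\frac{2C_\ell}{n\gamma}\Big).
\end{equation}
In particular, if $\Delta\le11K+5$ and $\lambda=n\gamma/(32K+10)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:AK}
\cE(\hth)\le\min_{\cI\subseteq\{1,\dots,p\}}\Big(3\cE(\theta^*_\cI)+\frac{\Xi_1}{n\gamma}\Big[|\cI|L\log\max(n,B,n_{L,N})+\log\frac1\delta+C_\ell\Big]\Big),
\end{equation}
where $\Xi_1=2c_1(32K+10)$ depends only on $K$, $s$, $\sigma$ and $\cK_\cX$.
\end{thm}

Inequality~\eqref{eq:AK}, at this temperature, is the conclusion of Theorem~4.1 in~\cite{AK}. The condition $\Delta\le11K+5$ excludes no model, because (\textbf{A6}) remains true when $K$ is increased. For the usual Bernstein constants of the square and logistic losses, no increase is needed (Section~\ref{sec:examples}).

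\begin{rmrk}\label{rem:compare}
Two conditions above are used in the proof in~\cite{AK} but are missing from the statement there.

(i) Lemma~6.1 of~\cite{AK} quotes Paulin's bound on $\E\exp(\vartheta\sum_if(Z_i))$ for $|f-\pi(f)|\le C$, but with the range $\vartheta<\gamma/10$ that corresponds to $C=1$. After rescaling, the range is $\vartheta<\gamma/(10C)$. The bound is applied to the centered functions $\pm(g_\theta-\cE(\theta))$ with $\vartheta=\gamma/(32K+10)$, which requires $C<3.2K+1$. By~\eqref{eq:EK}, this gives $\Delta\le2C+K\le7.4K+2$. Our condition $\Delta\le11K+5$ is therefore weaker.

(ii) In~\cite{AK}, (\textbf{A3}) is printed with $h^*$ in place of $h_{\theta'}$. In Section~6.2 there, it is applied to $h_\theta$ and $h_{\theta^*_\cI}$, that is, in the form given above.
\end{rmrk}

\begin{prop}\label{prop:counter}
There are i.i.d.\ models, with the ReLU activation and with $\pi,\ell,h^*,K,C_\ell$ independent of $n$, that satisfy the printed assumptions of~\cite[Theorem~4.1]{AK} and have the following property. Whatever the constant $\Xi_1$ and the temperatures $\lambda=\lambda_n>0$, for all large $n$ there is $\delta\in(0,1)$ such that~\eqref{eq:AK} fails with probability greater than $\delta$. One can require in addition either (i) that (\textbf{A3}) holds in the form above, or (ii) that $\Delta\le1$.
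\end{prop}

\subsection{Excess risk bounds on H\"older and composition classes}

Rates of convergence require one more assumption from~\cite{AK}.
\begin{itemize}
\item[(\textbf{A7}):] For some $\cK_0,\varepsilon_0>0$, we have $R(h)-R(h^*)\le\cK_0\,\E\|h(X_1)-h^*(X_1)\|^2$ whenever $\|h-h^*\|_\infty\le\varepsilon_0$.
\end{itemize}

\begin{cor}\label{cor:rates}
Assume (\textbf{A7}) and the conditions of~\eqref{eq:AK}. Let $\tilde n=n\gamma\ge3$, $r>0$ and $C\ge1$. Suppose that $L\le C\log\tilde n$ and $\max(N,B)\le\tilde n^C$, and that some $\theta\in\Theta$ with at most $C\tilde nr\log\tilde n$ nonzero coordinates satisfies $\|h_\theta-h^*\|_\infty^2\le\min(Cr,\varepsilon_0^2)$. Then, with probability at least $1-\delta$,
\[
\cE(\hth)\le\Xi_2\Big(r\log^3\tilde n+\frac{\log(1/\delta)+C_\ell}{\tilde n}\Big),
\]
where $\Xi_2$ depends only on $\Xi_1$, $C$ and $\cK_0$.
\end{cor}

The existence of such a $\theta$ is a question of approximation theory, for which~\cite{AK} quotes~\cite{Kengne} and~\cite{SH}. With those networks, the corollary gives the two rates of~\cite{AK}. Their Theorem~4.3, on $\beta$-H\"older targets, corresponds to $r=\tilde n^{-2\beta/(2\beta+d_x)}$. Their Theorem~4.4 concerns targets $f_q\circ\cdots\circ f_0$ in which each component of $f_i$ is $\beta_i$-H\"older and depends on $t_i$ variables. It corresponds to
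\[
r=\max_{0\le i\le q}\tilde n^{-2\beta_i^*/(2\beta_i^*+t_i)},\qquad\beta_i^*=\beta_i\prod_{j>i}\min(\beta_j,1).
\]
The minimax lower bounds in~\cite{SH,AK} do not involve the oracle inequality, and we do not revisit them.

\section{Examples of regression and classification}\label{sec:examples}

In both examples below, $F<\infty$ and we find $\Delta\le K$. Under (\textbf{A1}), (\textbf{A2}) and (\textbf{A4}), inequality~\eqref{eq:AK} therefore holds at the temperature prescribed in~\cite{AK}.

\subsection{Regression with bounded responses}

Let $\ell(u,y)=|u-y|^2$, where $|\cdot|$ is the Euclidean norm, and suppose that $|y|$ and $|h_\theta(x)|$ are always at most $\rho$. Then $h^*(x)=\E[Y_1\mid X_1=x]$ is also bounded by $\rho$, and
\[
\cE(\theta)=\E|h_\theta(X_1)-h^*(X_1)|^2,\qquad|g_\theta(x,y)|\le4\rho\,|h_\theta(x)-h^*(x)| .
\]
We may take $C_\ell=4\rho\sqrt{d_y}$, $K=16\rho^2$ and $\cK_0=1$. Since $0\le\ell_\theta\le4\rho^2$, we have $\Delta\le K$.

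\subsection{Classification with the logistic loss}

Let $\cY=\{-1,1\}$ and $\ell(u,y)=\log(1+e^{-yu})$, so that $C_\ell=1$, and suppose that $\|h^*\|_\infty\le F$. The conditional risk $u\mapsto\E[\ell(u,Y_1)\mid X_1=x]$ is minimal at the log-odds $h^*(x)$. Its second derivative $(2+e^u+e^{-u})^{-1}$ is at most $1/4$ on $\R$ and at least $e^{-F}/4$ on $[-F,F]$. By Taylor's formula we may take $\cK_0=1/8$ and $K=8e^F$. Hence $\Delta\le2F\le K$.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Three lemmas}

The first lemma is the only place where the Markov property is used.

\begin{lem}\label{lem:chain}
Assume (\textbf{A1}). Let $a,b>0$ with $a+b\le\gamma/2$. If $v:\cZ\to\R$ is bounded and measurable, with $v\le b$ and $\Var(v)\le-a\,\pi(v)$, then
\[
\E\exp\Big(\sum_{i=1}^nv(Z_i)\Big)\le1 .
\]
\end{lem}

\begin{proof}
Write $\varphi\in L^2(\pi)$ as $m+\psi$, with $m=\pi(\varphi)$. Since $\psi$ is centered,
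\[
2m\,\pi(v\psi)=2m\,\pi\big((v-\pi(v))\psi\big)\le\frac{m^2}{a}\Var(v)+a\|\psi\|_2^2\le-m^2\pi(v)+a\|\psi\|_2^2 .
\]
Therefore
\begin{equation}\label{eq:square}
\pi(v\varphi^2)=m^2\pi(v)+2m\,\pi(v\psi)+\pi(v\psi^2)\le(a+b)\|\psi\|_2^2\le\frac\gamma2\Var(\varphi).
\end{equation}
Insert this in~\eqref{eq:gap} and use $1-x\le e^{-x}$:
\[
\|P^k\varphi\|_2^2\le\pi\big((1-2kv)\varphi^2\big)\le\|e^{-kv}\varphi\|_2^2 .
\]
Taking $\varphi=e^{kv}f$ shows that $Tf=P^k(e^{kv}f)$ is a contraction of $L^2(\pi)$.

For $j=1,\dots,k$, let $S_j$ be the sum of the $v(Z_i)$ over $1\le i\le n$ with $i\equiv j\pmod k$, and let $n_j\ge0$ be its number of terms. By stationarity and the Markov property, $\E e^{kS_j}=\pi(T^{n_j}1)\le1$. By convexity, $\E e^{S_1+\dots+S_k}\le\frac1k\sum_j\E e^{kS_j}\le1$.
\end{proof}

\begin{lem}\label{lem:gibbs}
Assume (\textbf{A1}), (\textbf{A6}) and $0<\lambda\le n\gamma/(9K+2\Delta)$. Let $\theta^\circ\in\Theta$ and $\varepsilon\ge0$. Let $U\subseteq\Theta$ be a Borel set with $\Pi(U)>0$ such that $\ell_\theta\le\ell_{\theta^\circ}+\varepsilon$ on $\cZ$ for all $\theta\in U$. Then, for all $t\ge0$,
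\[
\PP\Big(\cE(\hth)>3\cE(\theta^\circ)+2\varepsilon+\frac{2t}\lambda\Big)\le\frac1{1+\Pi(U)e^t}.
\]
\end{lem}

\begin{proof}
Fix $\theta\in\Theta$ and consider the bounded function
\[
v=\frac\lambda n\Big(\ell_{\theta^\circ}-\ell_\theta+\frac{\cE(\theta)-3\cE(\theta^\circ)}2\Big).
\]
Since $\ell_{\theta^\circ}-\ell_\theta=g_{\theta^\circ}-g_\theta$, assumption (\textbf{A6}) and~\eqref{eq:EK} give
\[
\pi(v)=-\frac\lambda{2n}\big(\cE(\theta)+\cE(\theta^\circ)\big),\qquad
\Var(v)\le\frac{2K\lambda^2}{n^2}\big(\cE(\theta)+\cE(\theta^\circ)\big),\qquad
v\le\frac\lambda n\Big(\Delta+\frac K2\Big).
\]
So Lemma~\ref{lem:chain} applies with $a=4K\lambda/n$ and $b=(\Delta+K/2)\lambda/n$. In terms of the weight $w(\theta)=\exp\big(\lambda[\widehat R_n(\theta^\circ)+\varepsilon-\widehat R_n(\theta)]\big)$, its conclusion reads
\begin{equation}\label{eq:weight}
\E\,w(\theta)\le\exp\Big(-\frac\lambda2\big[\cE(\theta)-3\cE(\theta^\circ)-2\varepsilon\big]\Big).
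\end{equation}

Let $V=\{\theta:\cE(\theta)>3\cE(\theta^\circ)+2\varepsilon+2t/\lambda\}$ and $W=\int_Vw\,d\Pi$. By~\eqref{eq:weight} and Tonelli's theorem, $\E W\le e^{-t}$. On $U$ we have $w\ge1$ and $\cE\le\cE(\theta^\circ)+\varepsilon$; in particular, $U$ is disjoint from $V$. The posterior is proportional to $w\,d\Pi$, so
\[
\Pi_\lambda(V\mid D_n)\le\frac W{W+\Pi(U)} .
\]
The right-hand side is concave and increasing in $W$. By Jensen's inequality, its expectation is at most $e^{-t}/(e^{-t}+\Pi(U))$.
\end{proof}

\begin{lem}\label{lem:lip}
Assume (\textbf{A2}) and (\textbf{A4}), and put $G=cM^2$, with $c$ and $M$ as in Theorem~\ref{thm:main}. Then $\|h_\theta-h_{\theta'}\|_\infty\le G^{4L}\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.
\end{lem}

\begin{proof}
Fix an input $x_0=x_0'\in\cX$. Let $x_j$ and $x_j'$ be the outputs of layer $j\le L+1$ under $\theta$ and $\theta'$, where the last layer has the identity as activation and is not yet clipped. Put $m_j=\max(1,\|x_j\|)$, $e_j=\|x_j-x_j'\|$ and $\eta=\|\theta-\theta'\|$. Each neuron has at most $M$ parameters, all bounded by $M$. Hence
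\[
m_j\le Gm_{j-1},\qquad e_j\le c\,(M\eta\,m_{j-1}+M^2e_{j-1})\le G(\eta\,m_{j-1}+e_{j-1}).
\]
As $m_0\le G$ and $e_0=0$, induction gives $m_j\le G^{j+1}$ and $e_j\le jG^{j+1}\eta$. Finally, $\tau_F$ is $1$-Lipschitz and $(L+1)G^{L+2}\le G^{4L}$, because $G\ge2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The right-hand side of~\eqref{eq:main} is not random, so we may fix a set $\cI$ attaining the minimum. We apply Lemma~\ref{lem:gibbs} with $\theta^\circ=\theta^*_\cI$ and $\varepsilon=C_\ell/(n\gamma)$.

Suppose that $\cI\ne\emptyset$, and take
\[
U=\{\theta\in\cS_\cI:\|\theta-\theta^\circ\|\le\eta\},\qquad\eta=\frac1{MG^{4L}} .
\]
By (\textbf{A3}) and Lemma~\ref{lem:lip}, $\ell_\theta-\ell_{\theta^\circ}\le C_\ell/M\le\varepsilon$ for $\theta\in U$. The weight of $\Pi_\cI$ in~\eqref{eq:prior} is at least $(sM)^{-|\cI|}$. Under $\Pi_\cI$, each active coordinate is within $\eta$ of that of $\theta^\circ$ with probability at least $\min(1,\eta/(2B))\ge\eta/(2M)$. Since $M\ge p\ge4$, we get
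\[
\log\frac1{\Pi(U)}\le|\cI|\log\big(2s\,c^{4L}M^{8L+3}\big)\le c_1|\cI|L\log M .
\]
The choice $t=\log(1/\Pi(U))+\log(1/\delta)$ gives~\eqref{eq:main}.

If $\cI=\emptyset$, let $U$ be the set of parameters whose last block vanishes. On $U$ we have $h_\theta=h_{\theta^\circ}=0$. At least half of the singletons lie outside the last block, so $\Pi(U)\ge1/4$. With $t=5\log(1/\delta)$, the arithmetic--geometric mean inequality gives $1+\Pi(U)e^t\ge(4+\delta^{-5})/5\ge1/\delta$, and~\eqref{eq:main} follows again.

If $\Delta\le11K+5$, then $9K+2\Delta\le32K+10$, so $\lambda=n\gamma/(32K+10)$ is admissible. Inequality~\eqref{eq:AK} follows from~\eqref{eq:main}, since $\gamma\le1$ and $c_1\ge5$. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

Use~\eqref{eq:main} with $\cI$ the support of $\theta$. By (\textbf{A7}), $\cE(\theta^*_\cI)\le\cE(\theta)\le\cK_0Cr$. Moreover, $|\cI|L\le C^2\tilde nr\log^2\tilde n$, and $\log M\le C'\log\tilde n$ with $C'$ depending only on $C$. \qed

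\subsection{Proof of Proposition~\ref{prop:counter}}

This subsection plays no part in the proof of Theorem~\ref{thm:main}. In both examples the data are i.i.d., so $\gamma=1$, and $d_x=d_y=L=N=1$. Thus $p=4$ and $h_\theta(x)=W_2(W_1x+b_1)_++b_2$. The bound $F$ is taken large enough that no clipping occurs.

\medskip

\emph{(i)} Let $\cX=\{0\}$, $\cY=[0,\infty)$ and $\PP(Y_1>y)=(1+y)^{-3}$, so that $\E Y_1=1/2$ and $\E Y_1^2=1$. Take $B=4n$, $F=B^2+B$ and
\[
\ell(u,y)=2m(u)+(y-|u|)_+,\qquad m(u)=\min(|u|,1).
\]
This loss is $2$-Lipschitz in $u$. The function $g(u,y)=\ell(u,y)-\ell(0,y)=2m(u)-\min(|u|,y)$ satisfies
\[
\E\,g(u,Y_1)\ge m(u),\qquad|g(u,y)|\le m(u)\max(2,y).
\]
Hence $h^*=0$, and $\E\,g(u,Y_1)^2\le5m(u)^2\le5\,\E\,g(u,Y_1)$. All the printed assumptions hold, as does (\textbf{A3}), with $K=5$ and $C_\ell=2$.

Let $V_0=\{\theta:|h_\theta(0)|\le1\}$ and $V_1=\{\theta:|h_\theta(0)|\ge2n\}$. The singleton $\cI=\{b_2\}$ has prior weight at least $1/8$, so $\Pi(V_1)\ge1/16$. On the event $\{Y_1\ge2n\}$, the sum $\sum_ig(h_\theta(0),Y_i)$ is nonnegative on $V_0$ and nonpositive on $V_1$. On that event, for every $\lambda>0$,
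\[
\Pi_\lambda(V_0\mid D_n)\le\frac{\Pi(V_0)}{\Pi(V_0)+\Pi(V_1)}\le\frac{15}{16}.
\]
Outside $V_0$ we have $\cE\ge1$, so $\PP(\cE(\hth)\ge1)\ge(1+2n)^{-3}/16$. Take $\delta=(1+2n)^{-3}/32$. As $\cE(\theta^*_\cI)=0$ for $\cI=\{b_2\}$, the right-hand side of~\eqref{eq:AK} is $O(\log n/n)$, which is less than $1$ for large $n$.

\medskip

\emph{(ii)} Let $\cX=\cY=[0,1]$, let $X_1$ be uniform and let $Y_1=X_1^2$. Take $B=1$, $F=3$, and
\[
\ell(u,y)=\min(|u-y|,1)\quad\text{for }u\ne-1,\qquad\ell(-1,y)=0 .
\]
Then $h^*(x)=x^2$ has zero risk, $\Delta\le1$, and (\textbf{A6}) holds with $K=1$. The printed form of (\textbf{A3}) holds with $C_\ell=1$, because $|h^*(x)+1|\ge1$. The constant network $-1$ has zero risk, so for $\delta=1/2$ the right-hand side of~\eqref{eq:AK} tends to zero.

For each $x$, the law of $h_\theta(x)$ under $\Pi$ has no atom other than $0$. By Fubini's theorem,
\[
\cE(\theta)=\E\min\big(|h_\theta(X_1)-X_1^2|,1\big)\qquad\text{for $\Pi$-almost every }\theta .
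\]
The right-hand side is continuous on the compact set $\Theta$, and it is positive since $h_\theta$ is piecewise linear. Therefore $\cE(\hth)$ is almost surely bounded below by a positive constant that does not depend on $n$ or $\lambda$. \qed

\end{document}
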